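\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\teq}{\triangleq}
\newcommand{\E}{\mathrm{E}}
\newcommand{\oI}{\overline{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\DeclareMathOperator*{\plimsup}{p-lim\,sup}

\title{A Greedy Proof of the General Formula for\\
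the Rate-Distortion Region of the Successive Refinement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
\textbf{SUMMARY}
A successive refinement code describes a source by two messages. The first
message yields one reconstruction, and the two together yield another. For
general sources with finite or countably infinite alphabets, under the
maximum-distortion criterion, Matsuta and Uyematsu expressed the
rate-distortion region by spectral sup-mutual information rates. We give a
short, self-contained proof of their formula that uses no random coding. The
code is built by adding sets of source symbols for as long as each one covers
enough new probability, and its error probability is read off from the stopping
rule. In the same setting, the proof also gives a formula with no auxiliary
random variable, which answers a question of theirs. A variant of the argument
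recovers their non-asymptotic bounds.
\par}

\section{Introduction}

In the successive refinement problem, a block of source symbols is compressed
into two fixed-length messages. Decoder 1 reads only the first message, decoder
2 reads both, and each has its own distortion level to meet. The rate pairs at
which this can be done for long blocks form the \textit{rate-distortion region}.

The problem goes back to Koshelev \cite{koshelev} and Equitz and Cover
\cite{equitz}. Rimoldi \cite{rimoldi} determined the region for discrete
memoryless sources, and Effros \cite{effros} treated stationary sources.
Second-order rates were studied by No et al.\ \cite{no} and Zhou et al.\
\cite{zhou}, non-asymptotic converses by Kostina and Tuncel \cite{kostina}, and
individual sequences by Merhav \cite{merhav}. For general sources, which need
not be stationary or ergodic, the point-to-point problem was solved by
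Steinberg and Verd\'u \cite{steinberg} (see also \cite{han}), and the successive
refinement problem by Matsuta and Uyematsu \cite[Theorem 4]{mu}.

Most of the work in \cite{mu} lies in the direct part. It computes the error
probability of a two-layer random codebook as a nested expectation, bounds that
expectation with two weight functions, and rewrites the bound in terms of the
smooth max R\'enyi divergence. A limit theorem of Warsi \cite{warsi} then leads
to spectral rates. We know of no other written proof of the formula, but
general one-shot methods offer shorter routes to it. Among them are the
stochastic likelihood coder of Yassaee, Aref, and Gohari \cite{yag}, who treat
the more general multiple description problem, the soft covering lemmas of Cuff
\cite{cuff}, and the Poisson matching lemma of Li and Anantharam \cite{li}. Each
of these sets up a random ensemble, estimates an average over it, and then
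removes the randomness.

In this paper, we prove the formula without any ensemble, in the full setting
of \cite{mu}: general sources, finite or countably infinite alphabets,
arbitrary non-negative distortion measures, and the maximum-distortion
criterion. The tool is the observation that a set of measure at most $s$ cannot
contain $M$ disjoint pieces of measure greater than $s/M$. Used once, it builds
the code. Used again, it shows that the uncovered source symbols are
unlikely. No outside result is needed beyond elementary probability.

Matsuta and Uyematsu asked whether the region can be described without their
auxiliary random variable \cite[Remark 10]{mu}. Our proof shows that it can:
Rimoldi's pair of inequalities remains valid for general sources when spectral
rates replace mutual informations. That this region contains theirs is already
shown within the proof of \cite[Theorem 5]{mu}. We add its achievability.

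Greedy selection is an old idea. It underlies Feinstein's maximal codes
\cite{feinstein} and the covering bounds of Johnson \cite{johnson}, Stein
\cite{stein}, and Lov\'asz \cite{lovasz}. The closest use that we know is by
Saito, Yagi, and Matsushima \cite{saito}, who build point-to-point lossy codes
from greedily chosen distortion balls. Our contribution is the nested use of
the stopping rule in Theorem \ref{thm:inner}. Our converse is not new in
substance. It combines the auxiliary random variable chosen in \cite{mu} with a
standard counting bound (cf.\ \cite[Lemma 2.6.2]{han}).

Section \ref{sec:pre} fixes the notation. Section \ref{sec:cover} gives the
covering lemma, Section \ref{sec:bounds} gives one-shot inner and outer bounds,
and Section \ref{sec:general} deduces the general formula. Section
\ref{sec:smooth}, which the formula does not depend on, recovers the
non-asymptotic bounds of \cite{mu}. Section \ref{sec:conc} is the conclusion.

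\section{Preliminaries}
\label{sec:pre}

All alphabets are non-empty and finite or countably infinite. Logarithms are
natural, and $[1:M]\teq\{1,\dots,M\}$. For random variables (RVs) $A,B,C$, the
information density is the almost surely finite RV
\[
  \imath(A;B|C)\teq\log\frac{P_{B|AC}(B|A,C)}{P_{B|C}(B|C)}.
\]
We write $\imath(A;B)$ when $C$ is constant. Suppose that $P_A(\cS_b)\le p$ for
every value $b$ of $B$. Then, for every real $\lambda$,
\begin{equation}
  \Pr\{A\in\cS_B,\ \imath(A;B)\le\lambda\}
  \le\sum_b\sum_{a\in\cS_b}e^{\lambda}P_A(a)P_B(b)
  \le e^{\lambda}p.
  \label{eq:change}
\end{equation}

Let the source $X$ be an RV on $\cX$, and let $d_1:\cX\times\cY\to[0,\infty)$
and $d_2:\cX\times\cZ\to[0,\infty)$ be distortion measures. An
\textit{$(M_1,M_2)$-code} consists of encoders $f_1:\cX\to[1:M_1]$,
$f_2:\cX\to[1:M_2]$ and decoders $\varphi_1:[1:M_1]\to\cY$,
$\varphi_2:[1:M_1]\times[1:M_2]\to\cZ$. Its reconstructions are
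$\hat Y=\varphi_1(f_1(X))$ and $\hat Z=\varphi_2(f_1(X),f_2(X))$. For
distortion levels $D=(D_1,D_2)$ with $D_1,D_2\ge0$, its error event is
\[
  \cE(D)\teq\{d_1(X,\hat Y)>D_1\ \text{or}\ d_2(X,\hat Z)>D_2\}.
\]

A \textit{general source} is any sequence $\bfX=\{X^n\}_{n\ge1}$ with $X^n$ an
RV on $\cX^n$. At blocklength $n$, the alphabets above are replaced by their
$n$-th powers, and the distortion measures $d_1^{(n)},d_2^{(n)}$ are arbitrary.
For real RVs $S_n$, let
$\plimsup_n S_n\teq\inf\{\alpha:\Pr\{S_n>\alpha\}\to0\}$. Thus, for real $s$,
\begin{equation}
  \plimsup_{n\to\infty}S_n\le s
  \iff \Pr\{S_n>s+\gamma\}\to0\ \text{ for every }\gamma>0.
  \label{eq:plim}
\end{equation}

\begin{defn}[Rate-distortion region]
Sequences $(\bfY,\bfZ)$ of RVs, jointly distributed with $\bfX$,
\textit{meet} $D$ if
\[
  \plimsup_{n\to\infty}d_1^{(n)}(X^n,Y^n)\le D_1,\qquad
  \plimsup_{n\to\infty}d_2^{(n)}(X^n,Z^n)\le D_2.
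\]
The region $\cR(D|\bfX)$ consists of all $(R_1,R_2)\in\mathbb{R}_{\ge0}^2$ for
which there are $(M_1^{(n)},M_2^{(n)})$-codes whose reconstructions meet $D$
and for which $\limsup_n\frac1n\log M_k^{(n)}\le R_k$, $k=1,2$.
\end{defn}

\begin{defn}[Spectral sup-mutual information rate \cite{han}]
\[
  \oI(\bfX;\bfY|\bfZ)\teq\plimsup_{n\to\infty}\frac1n\,\imath(X^n;Y^n|Z^n),
\]
and $\oI(\bfX;\bfY)$ is the case of constant $\bfZ$.
\end{defn}

These rates are non-negative, because every information density satisfies
$\E[e^{-\imath}]\le1$ and hence $\Pr\{\imath\le-n\gamma\}\le e^{-n\gamma}$.

\section{Covering Lemma}
\label{sec:cover}

The next lemma is the stopping rule of greedy covering. It takes the place of
the random coding analysis.

\begin{lem}
\label{lem:cover}
Let $\mu$ be a measure on $\cX$, $\mathfrak{F}$ a family of subsets of $\cX$,
and $M$ a positive integer. Suppose that every union of at most $M$ members of
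$\mathfrak{F}$ has measure at most $s$. Then one such union $\cV$, possibly
empty, satisfies
\[
  \mu(\cF\setminus\cV)\le s/M\qquad\text{for all }\cF\in\mathfrak{F}.
\]
\end{lem}
\begin{proof}
Start with $\cV=\emptyset$. While some $\cF$ violates the inequality, replace
$\cV$ by $\cV\cup\cF$. After $M$ steps we would have $\mu(\cV)>s$, so the
process stops earlier.
\end{proof}

\section{Inner and Outer Bounds}
\label{sec:bounds}

Fix $X$, $D$, $M_1$, and $M_2$, and let $\cU$ be an alphabet. Define the
\textit{ball}
\[
  \cD(y,z)\teq\{x\in\cX: d_1(x,y)\le D_1,\ d_2(x,z)\le D_2\}.
\]
A \textit{row} is a union of at most $M_2$ balls that share the same $y$.

A union $\cV$ of at most $M_1$ rows gives an $(M_1,M_2)$-code with
\begin{equation}
  \Pr\{\cE(D)\}\le\Pr\{X\notin\cV\}.
  \label{eq:code}
\end{equation}
Indeed, after padding with arbitrary symbols, we have
$\cV\subseteq\bigcup_{i=1}^{M_1}\bigcup_{j=1}^{M_2}\cD(y_i,z_{ij})$. Set
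$\varphi_1(i)=y_i$ and $\varphi_2(i,j)=z_{ij}$. Encode $x\in\cV$ by a pair
$(i,j)$ with $x\in\cD(y_i,z_{ij})$, and any other $x$ by $(1,1)$.

\begin{thm}[Inner bound]
\label{thm:inner}
There is an $(M_1,M_2)$-code such that, for all RVs $(U,Y,Z)$ on
$\cU\times\cY\times\cZ$ jointly distributed with $X$ and all real
$\lambda_1,\lambda_2$,
\[
  \Pr\{\cE(D)\}\le\Pr\{\cG^c\}
  +\frac{e^{\lambda_1}}{M_1}+\frac{e^{\lambda_2}}{M_1M_2},
\]
where
$\cG\teq\{X\in\cD(Y,Z),\ \imath(X;U,Y)\le\lambda_1,\
\imath(X;U,Y,Z)\le\lambda_2\}$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:cover} to $P_X$ and the family of all rows, with $M=M_1$
and $s=1$. We obtain a union $\cV$ of at most $M_1$ rows, and we use its code.
Under the measure $\mu(\cS)\teq P_X(\cS\setminus\cV)$, every row has measure at
most $1/M_1$.

For each $y$, this is exactly the hypothesis of Lemma \ref{lem:cover} for $\mu$
and the balls $\{\cD(y,z)\}_{z\in\cZ}$, with $M=M_2$ and $s=1/M_1$. So there is
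a row $\cV_y$ such that
\[
  P_X(\cV_y\setminus\cV)\le\frac1{M_1},\qquad
  P_X\bigl(\cD(y,z)\setminus(\cV_y\cup\cV)\bigr)\le\frac1{M_1M_2}
  \quad\text{for all }z.
\]
A point of $\cD(y,z)\setminus\cV$ lies in one of these two sets. Hence
\begin{align*}
  \Pr\{X\notin\cV\}\le\Pr\{\cG^c\}
  &+\Pr\{X\in\cV_Y\setminus\cV,\ \imath(X;U,Y)\le\lambda_1\}\\
  &+\Pr\{X\in\cD(Y,Z)\setminus(\cV_Y\cup\cV),\ \imath(X;U,Y,Z)\le\lambda_2\}.
\end{align*}
By \eqref{eq:change}, with $B=(U,Y)$ and $B=(U,Y,Z)$ respectively, the last two
terms are at most $e^{\lambda_1}/M_1$ and $e^{\lambda_2}/(M_1M_2)$.
\end{proof}

\begin{rem}
We do not claim the shape of this inequality as new. A first-layer condition
paired with a sum condition is familiar from superposition codebooks
\cite{yag,cuff}. The shortest other derivation we know follows \cite{yag}. One
draws a superposition codebook and lets the encoder choose at random in
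proportion to likelihood ratios. One then reduces to a single codeword by
symmetry, applies Jensen's inequality conditionally on it, averages separately
over competitors inside and outside its cloud, changes measure, and
derandomizes the codebook and the encoder. Of these steps, the proof above
keeps only the change of measure \eqref{eq:change}. Its code does not even
depend on $(U,Y,Z)$.
\end{rem}

\begin{thm}[Outer bound]
\label{thm:outer}
Let $|\cU|\ge|\cX|$, and let $Y,Z$ be the reconstructions of an
$(M_1,M_2)$-code. There is an RV $U$ on $\cU$ such that, for every $t\ge0$,
each of the events
\begin{align*}
  &\{\imath(X;U,Y)>\log M_1+t\}, &&\{\imath(X;Z|U,Y)>\log M_2+t\},\\
  &\{\imath(X;Y)>\log M_1+t\},   &&\{\imath(X;Y,Z)>\log(M_1M_2)+t\}
\end{align*}
has probability at most $e^{-t}$.
\end{thm}
\begin{proof}
If $B$ takes at most $M$ values for each value of $C$, then
\[
  \E\bigl[e^{\imath(X;B|C)}\bigr]\le\E\bigl[1/P_{B|C}(B|C)\bigr]\le M,
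\]
so $\Pr\{\imath(X;B|C)>\log M+t\}\le e^{-t}$ by Markov's inequality. Since
$|f_1(\cX)|\le|\cX|\le|\cU|$, we may let $U$ be $f_1(X)$, relabelled
injectively in $\cU$. Then $(U,Y)$ and $Y$ take at most $M_1$ values, $Z$ takes
at most $M_2$ values given $(U,Y)$, and $(Y,Z)$ takes at most $M_1M_2$ values.
\end{proof}

\section{General Formula for the Rate-Distortion Region}
\label{sec:general}

Let $\cP_{\mathrm G}(D|\bfX)$ be the set of sequences $(\bfU,\bfY,\bfZ)$ of RVs
on $\cU^n\times\cY^n\times\cZ^n$, specified by conditional distributions
$P_{U^nY^nZ^n|X^n}$, such that $(\bfY,\bfZ)$ meet $D$. Equality \eqref{eq:mu}
below is \cite[Theorem 4]{mu}. In \eqref{eq:free}, $\bfU$ plays no role.

\begin{thm}
\label{thm:general}
Let $\cX,\cY,\cZ,\cU$ be finite or countably infinite, with $|\cU|\ge|\cX|$.
For every general source $\bfX$ and all $D_1,D_2\ge0$,
\begin{align}
  \cR(D|\bfX)
  &=\bigcup_{\cP_{\mathrm G}(D|\bfX)}
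   \bigl\{(R_1,R_2)\in\mathbb{R}^2:
   R_1\ge\oI(\bfX;\bfU,\bfY),\ R_2\ge\oI(\bfX;\bfZ|\bfU,\bfY)\bigr\}
   \label{eq:mu}\\
  &=\bigcup_{\cP_{\mathrm G}(D|\bfX)}
   \bigl\{(R_1,R_2)\in\mathbb{R}_{\ge0}^2:
   R_1\ge\oI(\bfX;\bfY),\ R_1+R_2\ge\oI(\bfX;\bfY,\bfZ)\bigr\}.
   \label{eq:free}
\end{align}
\end{thm}

We prove both equalities together.

\subsection{Direct Part}

Let $(R_1,R_2)$ belong to either union. Then $R_1,R_2\ge0$, and some
$(\bfU,\bfY,\bfZ)\in\cP_{\mathrm G}(D|\bfX)$ satisfies
\[
  \oI(\bfX;\bfU,\bfY)\le R_1,\qquad \oI(\bfX;\bfU,\bfY,\bfZ)\le R_1+R_2.
\]
For \eqref{eq:free}, take $\bfU$ constant. For \eqref{eq:mu}, use the identity
$\imath(X;U,Y,Z)=\imath(X;U,Y)+\imath(X;Z|U,Y)$, together with \eqref{eq:plim}
and the union bound.

Let $T_n$ be the largest of the four RVs
\begin{align*}
  &d_1^{(n)}(X^n,Y^n)-D_1, &&\tfrac1n\,\imath(X^n;U^n,Y^n)-R_1,\\
  &d_2^{(n)}(X^n,Z^n)-D_2, &&\tfrac1n\,\imath(X^n;U^n,Y^n,Z^n)-R_1-R_2.
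\end{align*}
By \eqref{eq:plim}, $\Pr\{T_n>\gamma\}\to0$ for every $\gamma>0$. Therefore
\[
  \gamma_n\teq n^{-1/2}+\inf\{\gamma>0:\Pr\{T_n>\gamma\}\le\gamma\}
\]
tends to $0$ and satisfies $\Pr\{T_n>\gamma_n\}\le\gamma_n$. (The infimum is
the Ky Fan distance of $\max\{T_n,0\}$ from $0$.) Apply Theorem
\ref{thm:inner} to $X^n$ at the distortion levels
$(D_1+\gamma_n,D_2+\gamma_n)$, with
\[
  M_k^{(n)}=\bigl\lceil e^{n(R_k+2\gamma_n)}\bigr\rceil,\qquad
  \lambda_1=n(R_1+\gamma_n),\qquad
  \lambda_2=n(R_1+R_2+\gamma_n).
\]
Then $\cG=\{T_n\le\gamma_n\}$, so the code exceeds one of these levels with
probability at most
\[
  \gamma_n+2e^{-n\gamma_n}\le\gamma_n+2e^{-\sqrt n}\to0.
\]
Since $\gamma_n\to0$, the reconstructions meet $D$ and
$\frac1n\log M_k^{(n)}\to R_k$ for $k=1,2$. Thus $(R_1,R_2)\in\cR(D|\bfX)$.

\subsection{Converse Part}

Let $(R_1,R_2)\in\cR(D|\bfX)$, and take codes that achieve it. Let $Y^n,Z^n$ be
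their reconstructions. Since $|\cU^n|\ge|\cX^n|$, Theorem \ref{thm:outer}
provides $U^n$, and $(\bfU,\bfY,\bfZ)\in\cP_{\mathrm G}(D|\bfX)$. Fix
$\gamma>0$. For large $n$ we have $\frac1n\log M_1^{(n)}\le R_1+\gamma$, so the
choice $t=n\gamma$ gives
\[
  \Pr\bigl\{\tfrac1n\,\imath(X^n;U^n,Y^n)>R_1+2\gamma\bigr\}\le e^{-n\gamma}\to0.
\]
Hence $\oI(\bfX;\bfU,\bfY)\le R_1$. In the same way, the other three events of
Theorem \ref{thm:outer} give $\oI(\bfX;\bfZ|\bfU,\bfY)\le R_2$,
$\oI(\bfX;\bfY)\le R_1$, and $\oI(\bfX;\bfY,\bfZ)\le R_1+R_2$. So $(R_1,R_2)$
belongs to both unions, and Theorem \ref{thm:general} is proved. \qed

\begin{rem}
In \eqref{eq:mu}, $\bfU$ accounts for information about $\bfZ$ that travels in
the first message. The greedy code needs no such device, because the same $y$
may head many rows. This is why \eqref{eq:free} comes out with no time sharing
or rate transfer.
\end{rem}

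\section{Bounds in Terms of the Smooth Max R\'enyi Divergence}
\label{sec:smooth}

For completeness, we also derive the non-asymptotic bounds
\cite[Theorems 2 and 3]{mu}. For $\delta\in(0,1]$, the quantity
$I_\infty^\delta(A;B|C)$ used there is the infimum of $\log K$ over those
$K\ge1$ for which some $[0,1]$-valued function $\psi$ of $(A,B,C)$ satisfies
$\E[\psi]\ge1-\delta$ and $\psi e^{\imath(A;B|C)}\le K$ almost surely. For a
given $K$, the best choice is $\psi=\min\{1,Ke^{-\imath(A;B|C)}\}$. Therefore
\begin{gather*}
  I_\infty^\delta(A;B|C)=\min\{\log K: K\ge1,\ \Delta_K(A;B|C)\le\delta\},\\
  \Delta_K(A;B|C)\teq1-\E\bigl[\min\{1,Ke^{-\imath(A;B|C)}\}\bigr].
\end{gather*}
The minimum exists because $\Delta_K$ is continuous in $K$ and tends to $0$ as
$K\to\infty$. We omit $C$ when it is constant.

The next lemma is the usual geometric decay of greedy covering (cf.\
\cite{nwf}).

\begin{lem}
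\label{lem:geom}
Let $A\in\cA$ and $B$ be RVs, let $\cF_b\subseteq\cA$ for each value $b$ of
$B$, and let $K\ge1$. For every positive integer $M$, there are
$b_1,\dots,b_M$ such that
\[
  \Pr\{A\notin\cF_{b_1}\cup\dots\cup\cF_{b_M}\}
  \le\Pr\{A\notin\cF_B\}+\Delta_K(A;B)+e^{-M/K}.
\]
\end{lem}
\begin{proof}
Put $\eta=\Pr\{A\notin\cF_B\}+\Delta_K(A;B)$ and
$\psi=\min\{1,Ke^{-\imath(A;B)}\}$. For every $\cS\subseteq\cA$,
\[
  P_A(\cS)-\eta\le\E[\psi\,\mathbf 1\{A\in\cS\cap\cF_B\}]
  \le K\sum_bP_B(b)P_A(\cS\cap\cF_b).
\]
So some $b$ satisfies
$P_A(\cS\setminus\cF_b)-\eta\le(1-1/K)(P_A(\cS)-\eta)$. Start from $\cS=\cA$,
repeat this step $M$ times, and use $(1-1/K)^M\le e^{-M/K}$.
\end{proof}

\begin{thm}
\label{thm:smooth}
For RVs $(U,Y,Z)$ jointly distributed with $X$ and
$\delta_1,\delta_2\in(0,1]$, let $K_1=\exp I_\infty^{\delta_1}(X;U,Y)$ and
$K_2=\exp I_\infty^{\delta_2}(X;Z|U,Y)$.
\begin{enumerate}
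\item[(a)] For every such choice and all $M_1,M_2$, there is an
$(M_1,M_2)$-code with
\[
  \Pr\{\cE(D)\}\le\Pr\{X\notin\cD(Y,Z)\}+\delta_1+\delta_2
  +e^{-M_1/K_1}+e^{-M_2/K_2}.
\]
\item[(b)] If $|\cU|\ge|\cX|$, then for every $(M_1,M_2)$-code the RVs
$(U,Y,Z)$ of Theorem \ref{thm:outer} satisfy $M_1\ge\delta_1K_1$ and
$M_2\ge\delta_2K_2$ for all $\delta_1,\delta_2\in(0,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $W=(U,Y)$. For each $w=(u,y)$ of positive probability, apply Lemma
\ref{lem:geom} to the law of $(X,Z)$ given $W=w$, with $\cF_z=\cD(y,z)$,
$K=K_2$, and $M=M_2$. This gives a row $\cV_w$. Averaging over $w$ yields
\[
  \Pr\{X\notin\cV_W\}\le\Pr\{X\notin\cD(Y,Z)\}+\delta_2+e^{-M_2/K_2}.
\]
Now apply Lemma \ref{lem:geom} to $(X,W)$ with $\cF_w=\cV_w$, $K=K_1$, and
$M=M_1$, and use \eqref{eq:code}.

(b) We have $\Delta_K(A;B|C)\le\Pr\{\imath(A;B|C)>\log K\}$. Hence Theorem
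\ref{thm:outer} with $t=\log(1/\delta_k)$ gives $K_k\le M_k/\delta_k$ for
$k=1,2$.
\end{proof}

\begin{rem}
Part (b) is \cite[Theorem 3]{mu}, since $Y$ and $Z$ are the reconstructions of
the code. Part (a) implies \cite[Theorem 2]{mu}. That theorem has
$\beta_1+\beta_2$ in place of our two exponential terms, under the conditions
$M_1\ge K_1\log(1/\beta_1)$ and $M_2\ge K_2(\log K_1+\log(1/\beta_2))$. Part
(a) shows that the term $\log K_1$ can be dropped.
\end{rem}

\section{Conclusion}
\label{sec:conc}

Two applications of a greedy stopping rule and a change of measure give the
direct part of the Matsuta--Uyematsu formula, and Markov's inequality gives the
converse. For general sources with finite or countably infinite alphabets,
under the maximum-distortion criterion, the same proof describes the
rate-distortion region without an auxiliary random variable. The construction
is an existence proof, and we make no claim about its computational cost.

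\end{document}
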